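# How Much Recurrence Is Inevitable? Exact NARMA Models with a Finite Register for Generic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A NARMA model predicts the output of a plant from a finite window of past inputs and outputs. It can fail when the window does not determine the state. This paper determines how much recurrence must be added to make the model exact for every input sequence. For a generic $C^1$ discrete-time plant with $n$ states, $p$ inputs and $q$ outputs, a window of length $N>n/q$ leaves at most $\lfloor N(p+q)/(Nq-n)\rfloor$ possible states. A register with that many values therefore suffices. When the output may depend directly on the input, this number is optimal for every $N$. For long windows it equals $\lfloor p/q\rfloor+1$, and a generic single-input single-output plant needs only $3n+1$ delays and one bit. For an open and dense set of smooth invertible plants with $p=q$, on compact state and input sets, each output also satisfies $y=A\pm\sqrt B$, where $A$ and $B$ are smooth functions of the present input and a window of length $N>3n/q$. On compact sets, a finite register suffices under small disturbances as well, provided that some estimator with unlimited memory can track the state.**

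## I. Introduction

Two kinds of neural model are used to identify a dynamic system from its inputs and outputs. The nonlinear autoregressive moving average (NARMA) model is a static function of delayed measurements and can be trained by ordinary back propagation. The recurrent model carries its own state, so its gradient has to be propagated through time.

Srinivasan, Prasad and Rao [1] motivate their adjoint algorithms by arguing that recurrence is inevitable for general nonlinear plants. Their evidence is the plant $x(k+1)=ax(k)+bu(k)$, $y(k)=x^2(k)$, for which

$$y(k+1)=a^2y(k)+b^2u^2(k)\pm\sqrt{4a^2b^2u^2(k)y(k)}. \tag{1}$$

A long run of zero inputs hides the sign of the state, and no window determines which root occurs. The example leaves two questions open. It has a symmetry, so the failure might disappear under perturbation. It also loses only one bit, whereas other plants might lose much more.

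Earlier representation theorems restrict the plant or the input. NARMA models exist near an equilibrium with an observable linearization [2]. Polynomial plants satisfy algebraic input-output equations, whose degrees depend on the plant [3]. Without inputs, $2n+1$ samples generically determine the state [4]–[7], and related results hold for reservoir computers [8]. With inputs, the same is true for almost every input sequence [9], [10]. A model used for control, however, has to cover whichever input the controller selects. Observability for *every* input is known to be generic when there are more outputs than inputs [11], [12], a condition that excludes single-input single-output (SISO) plants. Set-valued observers have been designed on the assumption that the number of indistinguishable trajectories is finite [13]. To our knowledge, no generic bound on that number was known for $p\ge q$.

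We obtain the following results.

1. For a generic $C^1$ plant, every window of length $N>n/q$ leaves at most $\lfloor N(p+q)/(Nq-n)\rfloor$ possible states. Neither stability nor invertibility is assumed. A NARMA model with a register of that size is exact.
2. For an open and dense set of smooth invertible plants with $p=q$, on compact state and input sets, each output obeys a quadratic equation with smooth coefficients, as in (1), once $Nq>3n$.
3. When the output may depend directly on the input, the register size and the window length above are both optimal. For $p\ge q$ there is an open set of plants on which NARMA models of every length fail.

Thus the conclusion of [1] survives perturbation precisely when $p\ge q$, and the one bit lost in (1) is all that a generic SISO plant can lose.

Section II defines the models. Section III bounds the number of possible states, and Section IV derives the quadratic model. Section V constructs plants that attain the bounds. Section VI treats disturbances.

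## II. Models for Identification

### A. The Plant

The plant is

$$x(k+1)=f(x(k),u(k)),\qquad y(k)=g(x(k),u(k)), \tag{2}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and $y\in\mathbb R^q$. This is the *general class*, used in [1]. The *strictly proper class* consists of the plants in which $g$ depends on $x$ alone. We treat both, since genericity in the first class says nothing about the second.

The *window* of length $N$ at time $k\ge N$ is

$$\varphi(k)=\big(u(k-N),\dots,u(k-1),\;y(k-N),\dots,y(k-1)\big).$$

Its set of *candidates*, $C(\varphi)$, consists of the states $x(k)$ of all trajectories that produce the window $\varphi$.

### B. The NARMA Model with a Register

A model with an $L$-valued register has the form

$$y(k)=F(\varphi(k),u(k),r(k)),\qquad r(k+1)=G(\varphi(k),u(k),r(k)), \tag{3}$$

where $r(k)\in\{1,\dots,L\}$. The maps $F$ and $G$ need not be continuous. The model is *exact* if every trajectory of the plant satisfies (3) for all $k\ge N$, with a suitable $r(N)$. The case $L=1$ is the ordinary NARMA model.

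### C. Generic Plants

Consider a family

$$f=f_0+\sum_j\alpha_ja_j,\qquad g=g_0+\sum_j\beta_jb_j. \tag{4}$$

Here $f_0$ and $g_0$ are arbitrary $C^1$ maps, the $a_j$ and $b_j$ are finitely many scalar $C^1$ functions, and $\theta$ collects the coefficients $\alpha_j\in\mathbb R^n$ and $\beta_j\in\mathbb R^q$. In the strictly proper class, $g_0$ and the $b_j$ depend on $x$ alone.

The family is *$M$-interpolating* if linear combinations of the $a_j$ can take arbitrary values at any $M$ distinct points, and likewise for the $b_j$. The monomials of degree less than $M$ have this property. As in [6], we prove statements for Lebesgue almost every $\theta$.

## III. Reconstruction of the State from a Window

*Theorem 1: Let $Nq>n$, and put*

$$L=\left\lfloor\frac{N(p+q)}{Nq-n}\right\rfloor\ \text{(general class)},\qquad L=\left\lfloor\frac{N(p+q)-p}{Nq-n}\right\rfloor\ \text{(strictly proper class)}. \tag{5}$$

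*If the family (4) is $(L+1)N$-interpolating, then for almost every $\theta$, every window of length $N$ has at most $L$ candidates. States and inputs range over all of $\mathbb R^n$ and $\mathbb R^p$.* □

Some remarks will help to place the result before we prove it.

*Remark 1:* In the general class, $L=\lfloor p/q\rfloor+1$ for all large $N$. For a SISO plant, the lengths $n+1$, $2n+1$ and $3n+1$ give $L=2n+2$, $3$ and $2$. Also, $L=1$ exactly when $N(q-p)>2n$. This agrees with the known results for $p=0$ [4], [7] and for $p<q$ [12].

*Remark 2:* The first number in (5) is Hurewicz's bound on the multiplicity of a generic map from dimension $n+Np$ into dimension $N(p+q)$ [14]. An analogue in topological dynamics appears in [15]. The map that produces a window is far from arbitrary, because it uses the same $f$ and $g$ at every step, and an input can force a trajectory to revisit states. The theorem shows that these repetitions do not raise the bound.

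*Remark 3:* The plants that satisfy the conclusion also form a dense $G_\delta$ set for $C^1$ convergence on compact sets. Polynomial perturbations give density. For each $j$, the plants having $L+1$ trajectories with a common window, data bounded by $j$, and final states at least $1/j$ apart form a closed set. Some genericity is necessary: if $f(x,0)=x$, the zero input leaves a whole level set of $g(\cdot,0)$ as candidates.

The proof uses a standard dimension count and a bound on the ways in which trajectories can overlap.

*Lemma 1: Let $Z$ be a manifold of dimension $d$, and let $\Psi(z,\theta)\in\mathbb R^e$ be $C^1$ on an open set of pairs $(z,\theta)$ with $z\in Z$. Suppose that $\partial\Psi/\partial\theta$ is onto at every zero. If the **excess** $d-e$ is negative, then for almost every $\theta$ the equation $\Psi(z,\theta)=0$ has no solution.* □

*Proof:* The zero set is a $C^1$ manifold of dimension less than that of $\theta$. Its projection on the $\theta$ coordinates has measure zero. □

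Take $R$ trajectories with a common window, and suppose that their states are distinct at each time. Use the times $0,\dots,N$ in the general class and $0,\dots,N-1$ in the strictly proper class. Their *pattern* records which states coincide and which inputs coincide. There are finitely many patterns.

A pattern defines a directed graph. Its $V$ vertices are the distinct states. Its $E$ edges are the distinct pairs $(x,u)$ used in a transition. Loops and parallel edges count as cycles. We also use the following notation.

- $\chi=V-E$.
- $D$ is the number of distinct inputs on the edges.
- A *site* is an argument of $g$ at one of the times $0,\dots,N-1$, and $H$ is the number of distinct sites. Thus $H=E$ in the general class and $H=V$ in the strictly proper class.
- Sites visited at the same time are linked, and $c$ is the number of equivalence classes generated by these links.

As unknowns, take the $V$ distinct states, the $D$ distinct inputs, and one output value for each class. Each edge gives $n$ equations, saying that $f(x,u)$ is its terminal vertex. Each site gives $q$ equations, saying that $g$ takes the value of its class. These equations involve $f$ and $g$ at distinct points, at most $RN$ for each map. For an $RN$-interpolating family they therefore satisfy the rank condition of Lemma 1. Their excess is

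$$X=n\chi+pD+qc-qH. \tag{6}$$

*Proposition 1: Every pattern satisfies $D\le E/R$, $c\le H/R$ and $\chi\le H/N$.* □

*Proof:* When an input value is applied, it acts on $R$ distinct states and so occurs on $R$ distinct edges. Similarly, every class contains at least $R$ sites.

A connected component contributes $1$ to $\chi$ if it is a tree, and at most $0$ otherwise. A trajectory in a tree cannot revisit a vertex, so it visits $N$ distinct sites. Hence at most $H/N$ components are trees. □

*Proof of Theorem 1:* Put $R=L+1$, and suppose that $R$ trajectories have a common window and distinct final states. Their states are then distinct at every earlier time, so they define a pattern. It is enough to exclude each pattern for almost every $\theta$.

In the general class, Proposition 1 gives

$$X\le E\left(\frac nN+\frac{p+q}R-q\right).$$

This is negative because $R(Nq-n)>N(p+q)$.

In the strictly proper class, the definition of $L$ gives

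$$Rn-p<N(qL-p). \tag{7}$$

If $Rn<qL$, use the outputs at time $0$ alone. They give $Rq$ independent equations in $Rn+q$ unknowns, and the excess is negative. If $Rn\ge qL$, then (7) forces $p<qL\le Rn$. Using $E=V-\chi$ and Proposition 1, we obtain

$$X\le\frac{(Rn-p)\chi-(qL-p)V}{R}\le\frac V{RN}\big[Rn-p-N(qL-p)\big]<0.$$

Lemma 1 completes the proof. □

*Corollary 1: If every window of length $N$ has at most $L$ candidates, the plant has an exact model (3) with an $L$-valued register.* □

*Proof:* Order each set $C(\varphi)$ lexicographically, and let $r(k)$ be the position of $x(k)$ in $C(\varphi(k))$. Then $\varphi(k)$ and $r(k)$ determine $x(k)$. Together with $u(k)$, they determine $y(k)$, $x(k+1)$, $\varphi(k+1)$ and therefore $r(k+1)$. □

The theorem applies in particular to the recurrent neural models of [1].

*Corollary 2: Let $N$ and $L$ be as in Theorem 1. Let $f$ and $g$ be perceptrons with linear outputs, each with one hidden layer of at least $(L+1)N(n+p+1)$ biased tanh units. For almost all weights, every window has at most $L$ candidates.* □

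*Proof:* By Theorem 1 and Fubini's theorem, it suffices to show that almost every hidden layer is $M$-interpolating, where $M=(L+1)N$. We use an argument of the kind in [16], [17].

Interpolation fails only if there are distinct points $z_1,\dots,z_M$ and a unit vector $\gamma$ such that

$$T(w,b)=\sum_i\gamma_i\tanh(w^Tz_i+b)$$

vanishes at the weights $(w,b)$ of every hidden unit. The analytic function $T$ is not identically zero. Indeed, we can choose $w$ with the $w^Tz_i$ distinct, and distinct real translates of tanh have distinct complex poles.

Consequently, at the weights of each unit, some partial derivative of $T$ of order zero or more vanishes and has a nonzero gradient. For each of the countably many choices of these derivatives, we have one independent equation per unit. The unknowns $(z_1,\dots,z_M,\gamma)$ have dimension at most $M(n+p+1)-1$, so Lemma 1 applies. □

The possible next outputs can be described without any recurrence.

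*Corollary 3: Let $f$ and $g$ be continuous, let $\mathcal X$ and $\mathcal U$ be compact with $f(\mathcal X\times\mathcal U)\subset\mathcal X$, and let every window have at most $L$ candidates. For each output component $y_l$ and each $\varepsilon>0$, there are perceptrons $A_1,\dots,A_L$ such that*

$$\Big|\,y_l^L(k)+\sum_{j=1}^LA_j(\varphi(k),u(k))\,y_l^{L-j}(k)\Big|<\varepsilon \tag{8}$$

*for all $x(0)\in\mathcal X$, all inputs in $\mathcal U$ and all $k\ge N$.* □

*Proof:* The possible triples $(\varphi,u,y_l)$ form a compact set with at most $L$ points over each $(\varphi,u)$. Choose a monic polynomial of degree $L$ that vanishes at these points. By compactness, its modulus is below $\varepsilon/2$ at the possible outputs over a neighborhood of $(\varphi,u)$. A partition of unity combines finitely many such polynomials into a monic polynomial with continuous coefficients and the same bound. Perceptrons approximate continuous functions uniformly on compact sets [18], which gives (8). □

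Thus $y_l(k)$ lies within $\varepsilon^{1/L}$ of a root of the polynomial. The equation error in (8) depends only on measured signals, so ordinary back propagation gives its gradient.

## IV. A Smooth Quadratic Model

Fix compact sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^p$. In either class, let $\mathcal D$ be the set of $C^\infty$ plants such that:

- $f(\mathcal X\times\mathcal U)$ lies in the interior of $\mathcal X$;
- for each $u\in\mathcal U$, the map $f(\cdot,u)$ is injective on $\mathcal X$ and has an invertible Jacobian there.

We call these plants *invertible*. They form an open set for uniform convergence of all derivatives on compact sets.

*Theorem 2: Let $p=q$ and $Nq>3n$. In either class, there is an open and dense subset of $\mathcal D$ whose plants have the following property. For each output component $y_l$, there are $C^\infty$ functions $A_l$ and $B_l$ such that*

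$$\big[y_l(k)-A_l(\varphi(k),u(k))\big]^2=B_l(\varphi(k),u(k)) \tag{9}$$

*for all $x(0)\in\mathcal X$, all inputs in $\mathcal U$ and all $k\ge N$.* □

*Remark 4:* Smoothness controls the effect of noise. If the window is measured with a small error $\delta$, then (9) holds up to $O(\delta)$. The true output is therefore within $O(\sqrt\delta)$ of one of the two roots, uniformly in time and in the input.

*Remark 5:* Theorem 1 alone does not give (9). Two candidates might merge just as another one appears, and the coefficients would then jump. We have to exclude such infinitesimal versions of three candidates.

For $w=(u(0),\dots,u(N-1))\in\mathcal U^N$, let $Y_w$ map $x(0)$ to $(y(0),\dots,y(N-1))$. Call a point

- *regular* if $dY_w$ is injective there;
- a *fold* if the kernel of $dY_w$ is a line $\mathbb Rv$ and $d^2Y_w(v,v)$ lies outside the range of $dY_w$;
- *degenerate* otherwise.

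A plant has *property Q* if, for every $w\in\mathcal U^N$, each nonempty level set of $Y_w$ in $\mathcal X$ consists of one regular point, two regular points, or one fold.

*Proposition 2: Property Q is open in $\mathcal D$ and implies (9).* □

*Proof:* We first describe $Y_w$ locally. Near a regular point, $Y_w$ and all maps $C^1$-close to it are embeddings of a fixed neighborhood.

At a fold, choose $n-1$ linear functions $z$ of $Y_w$ whose differentials in $x$ are independent. Choose one more linear function $h$ of $Y_w$ with $dh=0$ and $d^2h(v,v)>0$ at the fold. Complete $z$ to local coordinates $(z,s)$ by a linear function $s$ of $x$. Then $\partial^2h/\partial s^2>0$ on a coordinate box, and this persists for all $C^2$-close maps.

By strict convexity in $s$, a level set meets the box in at most two points. If there are two, then $\partial h/\partial s\neq0$ at both, so both are regular. At a point that is not regular, the kernel is spanned by $\partial/\partial s$. The second derivative in that direction has zero $z$ components and a nonzero $h$ component, so it lies outside the range. Such a point is a fold.

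Now suppose that plants without property Q converge to a plant with it. Along a subsequence, the offending inputs $w$ and output values converge. By compactness of $\mathcal X$, the offending level sets eventually lie in the neighborhoods just described, around the points of the limiting level set. They then have one of the three permitted forms, a contradiction. This proves openness.

To obtain (9), regard $y_l(N)$ as a smooth function $\psi$ of $x(0)$, $w$ and $u=u(N)$. Near a regular point, $x(0)$ is a smooth function of the window, so $\psi=\alpha(\varphi,u)$ with $\alpha$ smooth. A level set of one or two regular points thus gives a local equation $(\psi-\alpha)^2=0$ or $(\psi-\alpha_1)(\psi-\alpha_2)=0$.

At a fold, the Morse lemma with parameters lets us change $s$ so that $h=h_0(z,w)+s^2$. Hence $s^2$ equals a smooth function $\zeta$ of the window. Whitney's theorem [19] states that a smooth function of $(s,\lambda)$ near $s=0$ can be written as $\alpha(s^2,\lambda)+s\beta(s^2,\lambda)$, with $\alpha$ and $\beta$ smooth. Applied to $\psi$ with $\lambda=(z,w,u)$, it gives

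$$(\psi-\alpha)^2-\zeta\beta^2=0,$$

where $\alpha$, $\beta$ and $\zeta$ are now smooth functions of $(\varphi,u)$.

By compactness of $\mathcal X$, each local equation holds for all trajectories whose $(\varphi,u)$ lies in a suitable neighborhood. A smooth partition of unity combines these monic quadratics into one. Completing the square gives (9). □

*Proposition 3: If $p=q$ and $Nq>3n$, property Q is dense in $\mathcal D$.* □

*Proof:* Perturb $f$ and $g$ by polynomials of a degree high enough to prescribe all derivatives up to order two at any $3N$ distinct points. Small perturbations stay in $\mathcal D$. By Theorem 1 and injectivity of $f(\cdot,u)$, almost all of them have no level set with three points. It remains to exclude degenerate points, and level sets of two points that are not both regular.

*Lines and probes.* A *line* at $x$ is a space of differential operators $\operatorname{span}\{\partial_v\}$ with $v\ne0$. A *probe* is a two-dimensional space of one of the forms

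$$\operatorname{span}\{\partial_v,\partial_z\},\qquad\operatorname{span}\{\partial_v,\partial_v^2+\partial_z\}.$$

At a given point, the lines form a manifold of dimension $n-1$. The two kinds of probe form manifolds of dimensions $2(n-2)$ and $2(n-1)$, the first kind being absent when $n=1$. With $J=\partial f/\partial x$, the chain rule transports operators along an edge by

$$\partial_v\mapsto\partial_{Jv},\qquad\partial_v^2+\partial_z\mapsto\partial_{Jv}^2+\partial_{Jz+d_x^2f(v,v)}. \tag{10}$$

This transport is linear and invertible, and it preserves the kind of a probe.

Let $\Lambda_t$ be the transport of a line or probe to time $t$. It is *unseen* if $\Lambda_t$ annihilates every component of $g(\cdot,u(t))$ for $0\le t<N$. A point that is not regular carries an unseen line. A degenerate point carries an unseen probe. At each site, form the sum of the spaces $\Lambda_t$ over all visits to that site. The *rank* $\rho$ is the total of the dimensions of these sums.

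Being unseen imposes $q\rho$ independent linear equations on the derivatives of $g$. They are also independent of the equations on the values of $g$. The equations imposed on $f$ below do not involve $g$, so the rank condition of Lemma 1 can be checked for $f$ separately. We work on open sets where the Jacobians $J$ are invertible and the operators selected at each site are independent. Countably many charts and selections cover all cases. Each step below is asserted for almost every perturbation.

*Step 1: No simple cycle of length $P\le N$ carries a probe that is unseen around the cycle and returns to itself.*

Let $\sigma$ be the dimension of the relevant manifold of probes. Take a state, an input and a probe at each vertex as unknowns, of total dimension $(n+q+\sigma)P$. Transport of states and probes gives $(n+\sigma)P$ equations. These are independent by (10), since the value and derivatives of $f$ can be varied separately on each edge. Being unseen gives $2qP$ more equations. The excess is $-qP<0$.

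*Step 2: The graph of a single trajectory with an unseen probe has $\chi\ge0$.*

As the trajectory proceeds, $\chi$ starts at $1$. It drops by one at each *closing*, that is, each time a new edge leads to an old vertex. Suppose that there are two closings, and stop at the second, so that $\chi=-1$. Choose a line in the probe, and let $\rho_1$ be its rank on this shortened trajectory. The transitions and the line give an excess of at most

$$-n+qE+(n-1)-q\rho_1.$$

This is negative if $\rho_1\ge E$, which always holds in the general class.

The remaining case is the strictly proper one with $\rho_1=V=E-1$. The line is then the same at every visit to a vertex, so each closing imposes $n-1$ further equations. These are independent: each closing edge is new when it is taken, and varying its Jacobian moves the arriving line freely without affecting earlier lines. The probe and its chosen line have at most $2(n-1)$ parameters, and the probe has rank at least $2V$. The excess is at most $-n+qE-2qV=-n+q(1-V)<0$.

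*Step 3: Suppose that a single trajectory has $\chi\ge0$. Then an unseen probe has $\rho\ge N+H$. An unseen line has $\rho\ge N$, unless $\chi=0$ and the line returns to itself after one turn of the cycle.*

If every repeated visit enlarges the sum at its site, then $\rho\ge H\dim\Lambda_0+(N-H)$, which gives both bounds. This covers $\chi=1$, where no site is repeated.

If $\chi=0$, the trajectory follows a simple path, enters a cycle of length $P$ at some time $a$, runs around it, and possibly leaves along another simple path. Only sites on the cycle are repeated. Suppose that the visit at time $a+jP+i$, with $j\ge1$ and $0\le i<P$, does not enlarge the sum. Transporting back $i$ steps gives

$$\Lambda_{a+jP}\subset S:=\Lambda_a+\Lambda_{a+P}+\dots+\Lambda_{a+(j-1)P}.$$

So $S$ is invariant under one turn of the cycle and is unseen around it. The same holds for the subspace $S_1$ of first-order operators in $S$.

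A real linear map in dimension at least two has an invariant plane. By Step 1, $S_1$ must therefore be a line. If $\Lambda_a$ is a line, it equals $S_1$, which is the stated exception. If $\Lambda_a$ is a probe, all summands of $S$ are of the second kind with the same line $S_1$. Their second-order generators, written with the same $v$, differ by elements of $S_1$. Hence $S=\Lambda_a$, contrary to Step 1.

*Step 4: There are no degenerate points.*

By Steps 2 and 3, a trajectory with an unseen probe has $0\le\chi\le1$, $D\le E\le H$ and $\rho\ge N+H$. The excess is at most

$$n+qH+2(n-1)-q(N+H)=3n-2-qN<0.$$

*Step 5: In a level set of two points, both are regular.*

Suppose that the first of the two trajectories carries an unseen line. In the strictly proper class we may assume $q<2n$. Otherwise the $q$ equations $dg(x)v=0$, in the $2n-1$ unknowns $(x,\mathbb Rv)$, already exclude unseen lines.

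Consider the joint pattern, with $R=2$. By Proposition 1, its excess satisfies $X\le n\chi$ in the general class and $X\le(n-q/2)\chi$ in the strictly proper class. Patterns with $\chi<0$ are therefore excluded, and the others have $X\le n\chi$. Let $\chi_1$, $E_1$ and $H_1$ refer to the first trajectory alone.

Suppose first that the second trajectory forms a separate tree component. Then $\chi=\chi_1+1$, $H=H_1+N$, $D\le E_1$ and $c\le H_1$. The line adds $n-1$ unknowns and at least $qH_1$ equations. The excess is at most

$$n\chi+(n-1)+q(E_1-H_1)-qN.$$

Here $\chi\le2$ and $E_1\le H_1$, except in the strictly proper case with $\chi_1=-1$. In that case $\chi=0$, $E_1-H_1=1$ and $q<2n$. In all cases the excess is at most $3n-1-qN<0$.

Otherwise, either the joint graph is connected or the second component has a cycle. Both alternatives give $0\le\chi\le\chi_1\le1$, so Step 3 applies to the first trajectory. If the line has rank at least $N$, the excess is at most $2n-1-qN<0$.

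In the remaining case, $\chi_1=\chi=0$, so $X\le0$, and the line returns to itself around the cycle. Take the line at time $a$ as the additional unknown. Its return imposes $n-1$ equations, which are independent because the Jacobian on the last edge of the cycle can be varied. These cancel its $n-1$ parameters. Being unseen imposes at least $q$ more equations, so the excess is negative. □

*Proof of Theorem 2:* The plants with property Q form the required set, by Propositions 2 and 3. □

## V. Plants That Attain the Bounds

Let $\mathcal X=[-1,1]^n$ and $\mathcal U=[-1,1]^p$. A plant has an *$R$-fold ambiguity at length $N$* if $R$ of its trajectories share $\varphi(k)$ and $u(k)$, while their values of $y_1(k)$ are pairwise at least $1/2$ apart. A model with fewer than $R$ register values then errs by at least $1/4$ on one of them, however the register is updated.

*Theorem 3: Let $R\ge2$.*

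*1) If $N(q(R-1)-p)\le Rn$, there is a plant of the general class in $\mathcal D$ such that every continuous plant sufficiently close to it on $\mathcal X\times\mathcal U$ has an $R$-fold ambiguity at length $N$.*

*2) If $R\le\lfloor p/q\rfloor+1$, there is a plant of the general class in $\mathcal D$ such that every sufficiently close continuous plant has an $R$-fold ambiguity at every length, even with a fixed initial state. The same holds within the strictly proper class if $n\ge q$.* □

*Remark 6:* For $Nq>n$, the condition in part 1 says that $R$ is at most the first number in (5). That number is therefore optimal for every $N$. Taking $p=q$ and $R=3$ shows that Theorem 2 fails in the general class when $Nq\le3n$. Part 2 shows that, for $p\ge q$, no longer window can replace the register.

*Proof of part 1:* Let $f(x,u)=x/2$. Choose interior points $s_1,\dots,s_R$ such that the points $2^{-t}s_i$, for $0\le t\le N$, are all distinct. Near $2^{-t}s_i$, use the coordinate $\xi^i=2^tx-s_i$, which is constant along a trajectory. We can prescribe $g$ separately near each of these points.

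For each time $t<N$ and each output component $l$, create $R-1$ slots, and order all slots by $(t,l)$. At each time, call the first $d=\max\{0,q(R-1)-p\}$ slots *state slots*. The others, at most $p$ in number, are *input slots*.

Label the $Nd$ state slots cyclically by $1,\dots,R$. Labels within one pair $(t,l)$ are distinct. Since $Nd\le Rn$, each label $i$ occurs at most $n$ times, so its slots can be assigned distinct coordinates of $\xi^i$.

Assign distinct coordinates of $u$ to the input slots at time $t$. Give these slots labels so that all labels within each pair $(t,l)$ remain distinct. Exactly one label is then unused in each pair.

Near $2^{-t}s_i$, let $g_l$ be the coordinate assigned to the slot of $(t,l)$ with label $i$. Let $g_l=0$ if $i$ is the unused label. Near $2^{-N}s_i$, let $g_1=i$. Extend $g$ smoothly.

For each $(t,l)$, subtract the output of the trajectory with the unused label from the other $R-1$ outputs. The resulting $Nq(R-1)$ differences are distinct coordinates of $(\xi^1,\dots,\xi^R,u(0),\dots,u(N-1))$. With the remaining coordinates set to zero, they define the identity map on a small cube about the origin. For a nearby plant this map is uniformly close to the identity, so Brouwer's theorem gives a zero. The corresponding trajectories share their window, and their next outputs $y_1(N)$ are within $1/4$ of $1,\dots,R$. □

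*Proof of part 2:* Call a map of $\mathcal X$ into its interior *increasing* if its $j$th component is a smooth function of $x_j$ with positive derivative. Such maps are embeddings, and they form a convex set. We may therefore prescribe increasing maps on disjoint compact sets of inputs and join them by a partition of unity in $u$.

Choose interior points $s_0,\dots,s_{R-1}$ on the first axis, and an increasing map $f_*$ equal to $s_i+(x-s_i)/8$ near each $s_i$. For small $\tau$, let $K_i$ be the cube of half-width $2\tau$ about $s_i$. Put $f(\cdot,u)=f_*$ for $\|u\|_\infty\le1/2$. Choose distinct inputs $w_0,\dots,w_{R-1},w_*$ outside that range, and let $f(\cdot,w_i)$ map all of $\mathcal X$ into the interior of $K_i$.

Since $q(R-1)\le p$, the input contains disjoint blocks $u^{(1)},\dots,u^{(R-1)}$ of $q$ coordinates. Put $u^{(0)}=0$. On $K_i$, let $g(x,u)=u^{(i)}$ for $\|u\|_\infty\le\tau$, and let $g_1(x,w_*)=i$.

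Take $R$ copies of a nearby plant, all in the same state, and apply $w_i$ to the $i$th copy. It enters $K_i$ and stays there under all inputs with $\|u\|_\infty\le\tau$. At each later step, the differences between the outputs of copies $1,\dots,R-1$ and that of copy $0$ form a map uniformly close to the identity on $[-\tau,\tau]^{q(R-1)}$. Brouwer's theorem supplies a common input that makes all outputs equal. This can be continued for as long as desired. The common input $w_*$ then separates the outputs.

In the strictly proper class, let $g$ on $K_i$ be the first $q$ coordinates of $x-s_i$. Add $(u^{(i)},0)$ to $f$ for $x$ near $s_i$ and $\|u\|_\infty\le\tau$. Cut this term off with a fixed bump function in $x$ and a bump function in $u$ supported in $\|u\|_\infty\le2\tau$. For small $\tau$, the plant remains in $\mathcal D$ and each $K_i$ is still mapped into its interior.

The differences of the *next* outputs now depart from $(u^{(1)},\dots,u^{(R-1)})$ by at most $\tau/2$, plus the effect of the perturbation. Brouwer's theorem applies again. Finally, let $f(\cdot,w_*)$ send the $K_i$ into the interiors of further disjoint cubes, on the $i$th of which $g_1=i$. □

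## VI. The Register Under Disturbances

The register of Corollary 1 relies on exact data. We now show that a finite register can also tolerate disturbances over an unlimited time.

Let $f$ and $g$ be continuous, and let $\mathcal X$ and $\mathcal U$ be compact with $f(\mathcal X\times\mathcal U)\subset\mathcal X$. A *$\delta$-run* consists of sequences $x(k)\in\mathcal X$, $u(k)\in\mathcal U$ and $y(k)$ with

$$\|x(k+1)-f(x(k),u(k))\|\le\delta,\qquad\|y(k)-g(x(k),u(k))\|\le\delta.$$

The plant is *trackable* if, for every $\varepsilon>0$, there are $\delta>0$ and an estimator whose state error is at most $\varepsilon$ at all times on every $\delta$-run. This estimator may be any function of $x(0)$ and of all past inputs and outputs.

*Theorem 4: Suppose that the plant is trackable and that every window of length $N$ has at most $L$ candidates. For every $\varepsilon>0$ there are $\delta>0$ and an estimator*

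$$\hat x(k)=F(\varphi(k),r(k)),\qquad r(k+1)=G(\varphi(k),u(k),y(k),r(k)),$$

*with $r(N)$ computed from $x(0)$ and $\varphi(N)$, whose error is at most $\varepsilon$ for all $k\ge N$ on every $\delta$-run. The register takes at most $L$ values if $L\le4$, and at most $3^{L/3}$ values in general.* □

*Proof:* Let $\delta_0$ correspond to $\varepsilon/3$ in the definition of trackability. Write $x\sim x'$ if $x$ and $x'$ are the final states of two $\delta_0$-runs with the same initial state, inputs and outputs. This relation is reflexive and symmetric, and $x\sim x'$ implies $\|x-x'\|\le2\varepsilon/3$.

Choose $0<\eta\le\min\{\varepsilon,\delta_0\}/3$ such that moving $x$ by $\eta$ changes $f$ and $g$ by at most $\delta_0/3$.

For each undisturbed window $\varphi_0$, there is a radius $\tau>0$ with the following property: every segment of a $\tau$-run whose window is within $\tau$ of $\varphi_0$ ends within $\eta/3$ of $C(\varphi_0)\cap\mathcal X$. Otherwise a limit of such segments would give a candidate outside that set. Finitely many of these open balls cover the compact set of undisturbed windows.

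Take $\delta\le\delta_0/3$ smaller than their radii, and so small that they cover all windows of $\delta$-runs. Assign to each measured window the candidates in $\mathcal X$ of the center of the first ball containing it. This gives a list of at most $L$ points, one of which is within $\eta/3$ of $x(k)$.

The register names a maximal subset $S(k)$ of the current list whose members are pairwise related by $\sim$. We maintain the condition that $S(k)$ contains a point within $\eta$ of $x(k)$. Any member of $S(k)$ is then within $\varepsilon$ of $x(k)$ and can serve as $\hat x(k)$.

To start, simulate $N$ steps from $x(0)$. After reducing $\delta$, the simulation error is at most $\eta/3$. Let $S(N)$ contain the list point nearest to the simulated state.

To update, collect all points $x'$ of the next list for which some $x\in S(k)$ satisfies

$$\|y(k)-g(x,u(k))\|\le\delta_0,\qquad\|x'-f(x,u(k))\|\le\delta_0.$$

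These points are pairwise related, because the runs that relate their predecessors extend by one step. They include every list point within $\eta$ of $x(k+1)$, since $\eta+\delta+\delta_0/3\le\delta_0$. Enlarge this collection, by a fixed rule, to a maximal pairwise related set $S(k+1)$. The condition is preserved.

The register thus indexes the maximal cliques of a graph with at most $L$ vertices. By the theorem of Moon and Moser [20], there are at most $L$ such cliques when $L\le4$, and at most $3^{L/3}$ in general. □

In particular, one bit and $3n+1$ delays still suffice for a trackable SISO plant that satisfies the conclusion of Theorem 1.

## VII. Conclusion

For generic plants of the general class, exact modeling under every input requires a register with $\lfloor p/q\rfloor+1$ values in the worst case, and a long enough window makes this sufficient. The order of the plant affects the length of the window but not this number. For generic smooth invertible plants with $p=q$, on compact state and input sets, the possible values of each output are roots of a quadratic with smooth coefficients.

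These are representation results. They do not show that a particular training algorithm finds the model, and a plant with special structure may lie in the exceptional set. Two questions remain open: whether (8) can be made exact with smooth coefficients when $p>q$, and how the register update can be learned efficiently from input-output data.
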